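# Jump-Preserving Smoothing by the Smallest Residual Sum of Squares: A Sharp Limit for Bounded Kernels and a Minimax Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simple way to smooth data without blurring jumps is to fit a polynomial in several one-sided windows and keep the fit with the smallest residual sum of squares. This article determines how accurate that rule can be. We assume a uniform random design in $d$ dimensions, i.i.d. errors with all moments finite, smoothness $\beta\ge1$ between edges of regularity $\alpha\in[1,2]$, and jump sizes bounded away from zero. The loss is integrated over the interior of the design space, and the lower bounds use normal errors. Put $\kappa=\alpha/(\alpha+d-1)$. Over all Vapnik–Chervonenkis families of bounded kernels that include a one-sided window, the best worst-case mean integrated squared error is of exact order $n^{-2\kappa/(2+\kappa)}$. This is polynomially suboptimal whenever $\beta>1$. When the residuals are weighted by a suitably peaked kernel, the same rule attains the minimax rate $n^{-2\beta/(2\beta+d)}+n^{-\kappa}$ with no logarithmic factor. It uses the regularity parameters, but no jump detection, threshold or noise level. For the two-line curve estimator of Qiu (2003) with an equally spaced design and bandwidth $O(n^{-1/5})$, we also obtain the asymptotic mean, variance and optimal bandwidth, which were left open there.

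*Key Words:* Edge-preserving smoothing; Kuwahara filter; Local polynomial estimation; Minimax rate; Nonparametric regression; Singular kernel.

## 1 Introduction

Many regression functions are smooth only in pieces. A climate record may shift to a new level within a year, and the brightness of an image changes abruptly along the outline of each object. A conventional local smoother blurs such jumps. One remedy is to locate the jumps first. A more direct remedy is to fit the data in several windows around a given point and keep the fit with the smallest residuals. This article asks whether the direct remedy can be as accurate as the best possible estimator.

We work with the model

$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $x_i$ are i.i.d. uniform on $[0,1]^d$, except in Section 4. The errors are i.i.d. and independent of the design, with mean $0$, variance $\sigma^2>0$ and finite moments of all orders. The function $f$ has Hölder smoothness $\beta\ge1$ between edges of regularity $\alpha\in[1,2]$, and its jump sizes are bounded away from zero. The case $\alpha=1$ allows corners and junctions, and $\alpha=2$ corresponds to edges of bounded curvature. Throughout,

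$$\kappa=\frac{\alpha}{\alpha+d-1}.$$

For $d=1$, Qiu (2003) fitted one line on each side of a point and kept the line with the smaller weighted residual sum of squares (RSS). His uniform consistency result excludes the points whose distance from a jump is less than a fixed fraction of the bandwidth. He left open the mean and variance of the estimator, which are needed for plug-in bandwidth selection. The excluded points turn out to govern the rate of convergence. We prove three things.

First, with bounded kernels, the best rate that the smallest-RSS rule can reach is $n^{-2\kappa/(2+\kappa)}$. Under a mild complexity condition on the kernel family, no choice of window shapes, polynomial degree or bandwidth improves it.

Second, the rule becomes minimax optimal when the residuals are weighted by a kernel with a peak of height $\sqrt N$, where $N$ is the order of the number of observations in a window. When the edges determine the minimax rate, no peak of smaller order suffices.

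Third, the risk of Qiu's estimator has an explicit expansion. Its optimal bandwidth has order $n^{-1/3}$, and to first order it depends on $f$ only through the number of jumps.

Table 1.1 lists some cases.

**Table 1.1:** Worst-case mean integrated squared error of the smallest-RSS rule when $\beta=2$.

| Setting | Best bounded kernels | Peaked kernel (minimax rate) |
|---|---|---|
| Curves, $d=1$ | $n^{-2/3}$ | $n^{-4/5}$ |
| Surfaces, $d=2$, $\alpha=1$ | $n^{-2/5}$ | $n^{-1/2}$ |
| Surfaces, $d=2$, $\alpha=2$ | $n^{-1/2}$ | $n^{-2/3}$ |

Choosing the most homogeneous window is an old idea. In image processing it goes back to Kuwahara *et al.* (1976) and Nagao and Matsuyama (1979). In statistics, related procedures were developed by McDonald and Owen (1986), Qiu (2003, 2004) and Gijbels *et al.* (2006, 2007). To our knowledge, the integrated risk of the smallest-RSS rule has not been determined before.

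The minimax rate itself is classical; see Tsybakov (1989) and Korostelev and Tsybakov (1993). The latter attain it by estimating the edge explicitly, and Donoho (1999) came within a logarithmic factor by penalized partitioning. Among local smoothers, Spokoiny (1998) and Polzehl and Spokoiny (2003) select windows by tests calibrated to the noise level, and obtain optimality up to logarithms. Arias-Castro and Donoho (2009) showed that a two-scale median filter has rate $n^{-3/7}$ on a planar grid of $n$ pixels. Arias-Castro *et al.* (2012) analyzed nonlocal means under a lower bound on the jump size like ours. The closest upper bound that we know is due to Maleki *et al.* (2013). Their anisotropic nonlocal means achieve the equivalent of $n^{-2/3}(\log n)^{4/3}$ for binary images in white noise, using a threshold and the known noise level. Our procedure allows smoothly varying regions and any dimension, and needs neither the logarithm nor the calibration.

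Two ingredients of our kernel have precedents. Thin neighborhoods aligned with an edge are used by Maleki *et al.* (2013). Singular kernels were shown by Belkin *et al.* (2019) to be compatible with optimal rates for smooth functions; here a growing peak is needed for optimality. The side window filter of Yin *et al.* (2019), which keeps the fit closest to the central observation, is similar in spirit.

The rest of the article is arranged as follows. Section 2 describes the procedure, and Section 3 states its rates of convergence. Section 4 treats the two-line estimator, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 The Jump-Preserving Procedure

Let $h$ be a bandwidth and put $N=nh^d$. For a given point $x$, write $v_i=x_i-x$. Each index $u$ in a set $U$ labels two nonnegative kernels supported in $\{|v|\le h\}$: a fitting kernel $H_u$ and a residual kernel $K_u$. Let $\widehat P_u$ solve

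$$\min_P\ \sum_{i=1}^n\{y_i-P(v_i)\}^2H_u(v_i)\tag{2.1}$$

over polynomials of degree at most $q$. Define

$$RSS_u=\frac{\sum_i\{y_i-\widehat P_u(v_i)\}^2K_u(v_i)}{\sum_iK_u(v_i)},\tag{2.2}$$

with $0/0=\infty$, and

$$\widehat f(x)=\widehat P_{\hat u}(0),\qquad \hat u\in\arg\min_{u\in U}RSS_u.\tag{2.3}$$

Non-unique solutions may be resolved by any measurable rule based on the observations within distance $h$ of $x$. We truncate $\widehat f$ at $\pm n$, only to keep its moments finite. The classical rules take $H_u=K_u$, supported on half-intervals, quadrants or sectors.

We suggest the following kernels. Fix $A>0$, with $A<1$ if $\alpha=1$, and take $\alpha=1$ when $d=1$. For a unit vector $u$, let

$$W_u(s)=\{v:\ |v|\le s,\ u\cdot v\ge A|v|^\alpha\}.\tag{2.4}$$

This is a half-interval when $d=1$ and a cone when $\alpha=1$. When $\alpha=2$, it is part of a ball whose boundary passes through the origin. Let $U$ be the unit sphere, $W_u=W_u(h)$, and

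$$H_u(v)=I(v\in W_u),\qquad K_u(v)=H_u(v)\Big\{1+\lambda\sum_{j=0}^J2^{-2j/3}I(u\cdot v\le\rho_j)\Big\}.\tag{2.5}$$

Here $\rho_j=(2^j/n)^\kappa$, and $J$ is the largest integer with $\rho_J\le Ah^\alpha$. As $u$ varies, $RSS_u$ takes finitely many values, so the minimum is attained.

The choice $\lambda=0$ gives a bounded kernel. Our choice is $\lambda=\sqrt N$. For $d=1$, the procedure still compares a left and a right fit, but the residual of the $k$th nearest observation now has weight of order $1+\sqrt N k^{-2/3}$.

The heuristic reason for (2.5) is as follows. A window that points across a nearby edge is almost as homogeneous as a correct one. Its only defect is the thin layer of observations between $x$ and the edge. A sum of $N$ squared errors fluctuates by $\sqrt N$, so bounded weights reveal this layer only when it holds more than about $\sqrt N$ observations. In (2.5), the $j$th layer holds about $2^j$ observations and has total weight about $\sqrt N2^{j/3}$, while it adds only $\sqrt N2^{-j/6}$ to the fluctuation. The first sequence grows and the second is summable.

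## 3 Rates of Convergence

Fix $\beta\ge1$, $a>0$, $0<r\le1/4$, and a constant $L$ that is large in terms of $a$ and $d$. Let $\mathcal F$ consist of the functions $f$ on $\mathbb R^d$ with the following structure. Finitely many closed regions $G_1,G_2,\dots$ cover $\mathbb R^d$. Their edge set is $\Gamma=\bigcup_{k\ne l}G_k\cap G_l$, and $t(x)$ denotes the distance from $x$ to $\Gamma$. We require:

**(C1)** $\Gamma$ is a null set, and $\mathrm{vol}\{x\in[0,1]^d:t(x)\le s\}\le Ls$ for all $s>0$.

**(C2)** On each $G_l\setminus\Gamma$, $f$ agrees with a function on $\mathbb R^d$ whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$. Those of the highest order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

**(C3)** $|f(x)-f(x')|\ge a$ if $x,x'\notin\Gamma$ lie in different regions and $|x-x'|\le r$.

**(C4)** For every $x\in G_l$ there is a unit vector $u$ with $x+W_u(r)\subset G_l$.

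Condition (C4) says that each point has a side free of jumps. For $\alpha=1$ it is the cone condition, and for $\alpha=2$ it is a local rolling-ball condition. With $\Omega=[r,1-r]^d$, put

$$MISE(\widehat f,f)=\int_\Omega E\{\widehat f(x)-f(x)\}^2dx.$$

The bounds below hold for all large $n$, with positive constants $c$ and $C$ that do not depend on $n$, $f$ or $x$.

**Theorem 3.1** *Let $\widehat f$ use the kernels (2.5) with $q=\lceil\beta\rceil-1$, $h=n^{-1/(2\beta+d)}$ and $\lambda=\sqrt N$.*

*(i) For any fixed $p,\eta>0$, all $f\in\mathcal F$ and all $x\in\Omega\setminus\Gamma$,*

$$E\{\widehat f(x)-f(x)\}^2\le \frac CN+C\,I(t(x)\le h)\Big[\frac{n^\eta}{N}+\{1+n\,t(x)^{1/\kappa}\}^{-p}\Big].\tag{3.1}$$

*The factor $n^\eta$ can be omitted when $\alpha=1$.*

*(ii) $\displaystyle\sup_{f\in\mathcal F}MISE(\widehat f,f)\le C\big(n^{-2\beta/(2\beta+d)}+n^{-\kappa}\big)$.*

*(iii) If the errors are normal, every estimator has maximal MISE over $\mathcal F$ at least $c(n^{-2\beta/(2\beta+d)}+n^{-\kappa})$.*

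For curves, (3.1) gives the jump-free rate $n^{-2\beta/(2\beta+1)}$ at every point farther than $n^{-1+\eta}$ from a jump.

We next consider general kernels, which may change with $n$. Let $\widetilde H_u(v)$ and $\widetilde K_u(v)$ be the multiples of $H_u(hv)$ and $K_u(hv)$ that integrate to one. Assume that, for a fixed constant $C_0$:

**(K1)** $\widetilde H_u\le C_0$, $\int\widetilde K_u^2\le C_0$ and $\widetilde K_u\le\Lambda=\Lambda_n$ for all $u$.

**(K2)** Both families are suitably measurable VC-subgraph classes of index at most $C_0$, and the minimum in (2.3) is attained.

**(K3)** For at least one $u$, both kernels vanish outside a common half-space $\{e\cdot v\ge0\}$.

Any fixed finite family of bounded kernels that includes a one-sided window qualifies, with $\Lambda$ bounded. This covers the random-design forms of the two-line rule and of the Kuwahara filter.

**Theorem 3.2** *Suppose that the errors are normal. Let $\widehat f$ be any procedure (2.3) satisfying (K1)–(K3), with any fixed degree $q$ and any bandwidths $h\le r$.*

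*(i) If $N\to\infty$ and $\Lambda=o(\sqrt N)$, then*

$$\sup_{f\in\mathcal F}MISE(\widehat f,f)\ge c\Big\{\frac1N+\Big(\frac{\sqrt N}{n\Lambda}\Big)^\kappa\Big\}.\tag{3.2}$$

*(ii) If $\Lambda$ is bounded, then for every bandwidth sequence*

$$\sup_{f\in\mathcal F}MISE(\widehat f,f)\ge c\,n^{-2\kappa/(2+\kappa)}.\tag{3.3}$$

The proof uses only functions with at most two values. The next theorem shows that (3.3) is sharp.

**Theorem 3.3** *Let $\widehat f$ use the kernels (2.5) with $q=\lceil\beta\rceil-1$, $\lambda=0$ and $N=n^{2\kappa/(2+\kappa)}$. Then*

$$\sup_{f\in\mathcal F}MISE(\widehat f,f)\le Cn^{-2\kappa/(2+\kappa)}.$$

We always have $2\kappa/(2+\kappa)<\kappa$. Since $\kappa\le2/(d+1)$, we also have

$$\frac{2\kappa}{2+\kappa}\le\frac2{2+d}.\tag{3.4}$$

Bounded kernels therefore lose a power of $n$ whenever $\beta>1$. Moreover, by (3.2), a peak of height $o(\sqrt N)$ never gives the edge rate $n^{-\kappa}$ under (K1)–(K3). So the height used in Theorem 3.1 has the smallest possible order whenever $\kappa\le2\beta/(2\beta+d)$. This includes the standard image model $d=\alpha=\beta=2$.

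## 4 An Application to Bandwidth Selection

In this section $d=1$ and $x_i=i/n$. The function $f$ is fixed and has $m\ge1$ jumps, of sizes $a_j\ne0$ at points $s_j\in(0,1)$. Each of its pieces extends to a $C^2$ function on the corresponding closed interval. The kernel $K$ is symmetric and Lipschitz on $[-1/2,1/2]$, positive inside this interval, and zero outside.

Let $\widehat f$ be the estimator of Qiu (2003). It fits a line on each side of $x$ with weights $K((x_i-x)/h)$ and keeps the one with the smaller weighted RSS, without the denominator in (2.2). In case of a tie it averages the two.

With all integrals taken over $[0,1/2]$, put $k_j=\int v^jK$ and

$$K^*(v)=K(v)\frac{k_2-k_1v}{k_0k_2-k_1^2},$$

$$B_K=\tfrac12\int v^2K^*,\qquad V_K=\int K^{*2},\qquad R_K=\int K^2,\qquad Q_K=\int KK^*.$$

Let $\mu_3=E\epsilon_1^3$ and $\tau^2=\mathrm{Var}(\epsilon_1^2)$, and let $\Phi$ be the standard normal distribution function.

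**Theorem 4.1** *Suppose that $\tau>0$, $N=nh\to\infty$ and $h=O(n^{-1/5})$.*

*(i) At a fixed $x\in(0,1)$ that is not a jump point,*

$$E\widehat f(x)=f(x)+B_Kf''(x)h^2-\frac{\mu_3Q_K}{\tau\sqrt{\pi R_KN}}+o(N^{-1/2}),$$

$$N\,\mathrm{Var}\,\widehat f(x)\to\sigma^2V_K-\frac{\mu_3^2Q_K^2}{\pi\tau^2R_K}.$$

*(ii) At $x=s_j\pm z\sqrt{h/n}$, with $z>0$ fixed,*

$$E\{\widehat f(x)-f(x)\}^2\to a_j^2\,\Phi\Big(-\frac{K(0)a_j^2z}{\tau\sqrt{2R_K}}\Big).$$

*(iii) The integrated risk satisfies*

$$\int_{h/2}^{1-h/2}E\{\widehat f(x)-f(x)\}^2dx=(1+o(1))\Big\{\frac{\sigma^2V_K}{nh}+\frac{2m\tau}{K(0)}\sqrt{\frac{R_Kh}{\pi n}}\Big\}.\tag{4.1}$$

Part (i) shows that, with skewed errors, the selection creates a bias of the same order as the standard deviation. The expression in braces in (4.1) is minimized by

$$h^*=\Big\{\frac{\pi K(0)^2V_K^2\,\sigma^4}{R_K\,\tau^2m^2\,n}\Big\}^{1/3},$$

and its minimum has order $n^{-2/3}$. The only unknowns in $h^*$ are the number of jumps and the kurtosis of the errors.

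For $K(v)=1.5(1-4v^2)$ we have $V_K\approx8.996$ and $R_K=0.6$. With normal errors this gives $h^*\approx7.81(m^2n)^{-1/3}$. The curvature of $f$ drops out only asymptotically, and in small samples the bias in part (i) may call for a much smaller bandwidth.

## 5 Concluding Remarks

Choosing the window with the smallest residuals is a minimax optimal way to preserve jumps over the class $\mathcal F$, provided that the residual kernel has a suitable peak. With bounded kernels, the rule's exact limit is $n^{-2\kappa/(2+\kappa)}$.

Several questions remain. The procedure uses $\alpha$, $\beta$ and $A$, and we have not studied how to choose them from the data. The upper bounds need a constant error variance and the lower bound (C3) on the jump sizes. They do not cover the boundary of the design space or pixel grids. Theorem 3.2 concerns pure minimization of the RSS, so rules with thresholds, such as those of Gijbels *et al.* (2007), are outside its scope. All results are asymptotic, and a numerical study of the peaked kernel remains to be done.

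## Appendix

Throughout, $n$ is large and $\|P\|=\max_{|v|\le h}|P(v)|$. The coefficients of $P$ in the basis of monomials $(v/h)^k$ are at most $C\|P\|$. We use two standard facts.

Let $\mathcal K$ be a VC-subgraph class of functions that are bounded by $\Lambda$ and vanish outside a common set of volume at most $M/n$, where $M\ge1$. Let $g_i=g(x_i,\epsilon_i)$ satisfy $|g_i|\le C(1+\epsilon_i^2)$. Then, for $p\ge2$,

$$E\sup_{K\in\mathcal K}\Big|\sum_i\big\{K(v_i)g_i-EK(v_i)g_i\big\}\Big|^p\le C\Lambda^pM^{p/2}.\tag{F1}$$

Indeed, multiplication by a fixed function preserves the VC-subgraph property. For such a class with envelope $F$, the left side is at most $CE\{\sum_iF(x_i,\epsilon_i)^2\}^{p/2}$, where $C$ depends only on $p$ and the index (van der Vaart and Wellner 1996, Lemma 2.6.18 and Theorems 2.6.7 and 2.14.1). Rosenthal's inequality then gives (F1).

Next, for each $\delta>0$ there is $b>0$ such that every nonzero polynomial of degree at most $q$ satisfies

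$$\mathrm{vol}\{|v|\le h:\ |P(v)|\le b\|P\|\}\le\delta h^d.\tag{F2}$$

This follows by scaling and compactness, since the zero set of a nonzero polynomial is null.

## A Proofs of Theorems 3.1(i)–(ii) and 3.3

In both theorems $N$ is a positive power of $n$, $\lambda\le\sqrt N$ and $h^\beta\le N^{-1/2}$. For Theorem 3.3, the last inequality follows from (3.4). Fix $x\in\Omega\setminus\Gamma$. Let $G$ be its region and $t=t(x)$, and let $u_*$ be a direction given by (C4). Almost surely, no design point lies in $\Gamma$.

Define

$$S_u(\rho)=\{v\in W_u:u\cdot v\le\rho\},\qquad \ell(\rho)=\min\{(\rho/A)^{1/\alpha},h\},\qquad \nu(\rho)=n\rho\,\ell(\rho)^{d-1}.$$

The layer $S_u(\rho)$ lies in $\{|v|\le\ell(\rho)\}$, so $n\,\mathrm{vol}\,S_u(\rho)\le C\nu(\rho)$. For $j\le J$, $\nu(\rho_j)$ is a constant multiple of $2^j$.

### Step 1: every window meets the region of $x$

**Lemma A.1** *There are constants $c_1,C_1>0$ with the following property. If $t\le h$, there is a unit vector $e$ such that*

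$$n\,\mathrm{vol}\{v\in S_u(\rho):x+v\in G\}\ge c\,\nu(\rho)$$

*whenever either (a) $\rho\le c_1t$, or (b) $\rho\le Ah^\alpha$ and $|u-e|\ge C_1\rho/\ell(\rho)$.*

*Proof.* Take $c_1=\min(A/2,1/16)$ and $C_1=\max(3/A,128)$. The open ball with center $x$ and radius $t$ is connected and avoids $\Gamma$, so it lies in $G$.

Suppose that $\alpha=1$. Case (b) is void, since $\rho/\ell(\rho)=A$. In case (a), $x+S_u(\rho)$ lies in that ball and has volume proportional to $\rho^d$.

Now suppose that $\alpha>1$. Let $x_0\in\Gamma$ be nearest to $x$. It belongs to $G$ and to another region $G'$. Let $u_0$ and $u'$ be directions given by (C4) at $x_0$ for these two regions.

Since $\alpha>1$, the point $sw$ is interior to $W_u(r)$ whenever $u\cdot w>0$ and $s>0$ is small. Likewise, $x_0+sw$ lies in the open ball above whenever $(x-x_0)\cdot w>0$ and $s>0$ is small. The regions $G$ and $G'$ have no common interior point, so $u_0=-u'=(x-x_0)/t$. Put $e=-u_0$.

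For $|v|\le h$, we have $x+v\in G$ if $t+u_0\cdot v\ge A|tu_0+v|^\alpha$. Since $2At^\alpha\le t/2$, it suffices that

$$t/2+u_0\cdot v\ge2A|v|^\alpha.\tag{A.1}$$

Write $\ell=\ell(\rho)$. In both cases $\rho\le\ell/16$. Decompose $u_0=\gamma u+\sqrt{1-\gamma^2}\,e'$, with $e'$ a unit vector orthogonal to $u$. Consider the points $v=zu+w$ with

$$\rho/2\le z\le\rho,\qquad w\perp u,\qquad |w|\le\ell/16,\qquad e'\cdot w\ge\ell/32.$$

They fill a volume $c\rho\ell^{d-1}$. They satisfy $|v|\le\ell/8$ and $2A|v|^\alpha\le\rho/4$, so they belong to $S_u(\rho)$. They satisfy (A.1) provided that

$$t/2+\gamma z+\sqrt{1-\gamma^2}\,\ell/32\ge\rho/4.$$

This holds in case (a), and it holds if $\gamma\ge1/2$. If $\gamma<1/2$, then $1-\gamma^2\ge(1+\gamma)/2=|u-e|^2/4$. In case (b) the third term is then at least $2\rho$, which is enough. ∎

### Step 2: the noise

For a set $D\subset\{|v|\le h\}$, let $Z(D)$ be the largest absolute value of the centered sum $\sum_i\{I(v_i\in D)g_i-EI(v_i\in D)g_i\}$ over the choices

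$$g_i=1,\quad I(x_i\in G),\quad \epsilon_i^2-\sigma^2,\quad \epsilon_if(x_i),\quad \epsilon_i(v_i/h)^k\ \ (|k|\le q).$$

The corresponding centered sums with weights $K_u(v_i)$ are bounded by

$$Z_u=\sqrt N+Z(W_u)+\lambda\sum_{j=0}^J2^{-2j/3}Z(S_u(\rho_j)).$$

The sets $W_u$ and $S_u(\rho)$ are cut out of a fixed ball by at most two inequalities that are linear in $(1,v,|v|^\alpha)$. They therefore form a VC class of bounded index. By (F1),

$$E\sup_uZ(W_u)^p\le CN^{p/2}.\tag{A.2}$$

Put $\phi_j=\rho_j/\ell(\rho_j)$, which is nondecreasing in $j$. A spherical cap of radius $\phi$ is covered by $C(1+\phi/\phi_0)^{d-1}$ caps of radius $\phi_j$. As $u$ ranges over one of the latter, with center $u'$, the layers $S_u(\rho_j)$ stay in $\{|v|\le\ell(\rho_j),\ |u'\cdot v|\le2\rho_j\}$. This set has volume at most $C2^j/n$.

Apply (F1) on each small cap and add the bounds. Minkowski's inequality and $\sum_j2^{-j/6}<\infty$ then give, for any unit vector $e$,

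$$E\sup_{|u-e|\le\phi}Z_u^p\le CN^{p/2}(1+\phi/\phi_0)^{d-1}.\tag{A.3}$$

Since $\phi_j$ is proportional to $(2^j/n)^{(\alpha-1)/(\alpha+d-1)}$,

$$(\phi_j/\phi_0)^{d-1}\le2^j,\qquad \phi_0^{-(d-1)}\le Cn.\tag{A.4}$$

In particular, $E\sup_uZ_u^p\le CnN^{p/2}$. The factor $n$ is not needed if $\alpha=1$ or $\lambda=0$.

### Step 3: the selected window lies almost entirely in one region

There is $c_0>0$ with $n\,\mathrm{vol}\,W_u\ge2c_0N$. By (C4) and a comparison of volumes, at most a fixed number $m_0$ of regions meet the ball of radius $h$ about $x$. Take $\delta=c_0/(4m_0)$, and let $b$ be as in (F2). Let $\mathcal E$ be the event that

- $\sup_uZ_u\le\delta N$, and
- for each nonzero $P$, at most $2\delta N$ of the points with $|v_i|\le h$ satisfy $|P(v_i)|\le b\|P\|$.

Polynomial sublevel sets form a VC class. So (F1), (F2), (A.3) and Markov's inequality with large $p$ give $\Pr(\mathcal E^c)\le Cn^{-10}$. Because $\widehat f$ is truncated, $\mathcal E^c$ contributes $O(n^{-8})$ to the risk. We now work on $\mathcal E$.

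Each window contains at least $c_0N$ points. Since $2^J\le CN$,

$$\sum_iK_u(v_i)\le CN+C\lambda2^{J/3}\le CN.$$

Also, $\sum_{v_i\in W_u}P(v_i)^2\ge cN\|P\|^2$ for all $P$. For any polynomial $T$ of degree at most $q$, the normal equations give

$$\sum_{v_i\in W_u}(\widehat P_u-T)^2(v_i)=\sum_{v_i\in W_u}(\widehat P_u-T)(v_i)\{f(x_i)-T(v_i)+\epsilon_i\}.$$

Hence

$$\|\widehat P_u-T\|\le\frac CN\Big\{\sum_{v_i\in W_u}|f(x_i)-T(v_i)|+Z(W_u)\Big\}.\tag{A.5}$$

With $T=0$, this shows that $\|\widehat P_u\|\le C$.

Let $G(u)$ be a region holding the largest number of design points of $x+W_u$. It holds at least $c_0N/m_0$ of them. We claim that, for every $P$,

$$\sum_iK_u(v_i)\{f(x_i)-P(v_i)\}^2\ge c\sum_{x_i\notin G(u)}K_u(v_i).\tag{A.6}$$

Let $f_0$ be the value of $f$ at one of those points. If $\|P-f_0\|\le a/2$, then (C3) gives $|f(x_i)-P(v_i)|\ge a/2$ at every point of the window outside $G(u)$.

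If $\|P-f_0\|>a/2$, then $|P(v_i)-f_0|>ab/2$ at no fewer than $c_0N/(2m_0)$ points of the window in $G(u)$. At these points $|f(x_i)-f_0|\le Ch$. The left side of (A.6) is then at least $cN$, while the sum on the right is at most $CN$. This proves the claim.

Let $D_u$ be the $K_u$-weighted mean of $\{f(x_i)-\widehat P_u(v_i)\}^2$. Expanding the square in (2.2) gives

$$|RSS_u-\sigma^2-D_u|\le CZ_u/N.$$

From now on, let $T$ be the Taylor polynomial of $f$ at $x$. Then $|f(x_i)-T(v_i)|\le CN^{-1/2}$ for $x_i\in G$ with $|v_i|\le h$. By (A.5), $D_{u_*}\le C(Z_{u_*}/N)^2\le CZ_{u_*}/N$. Since $RSS_{\hat u}\le RSS_{u_*}$, inequality (A.6) yields

$$\sum_{x_i\notin G(\hat u)}K_{\hat u}(v_i)\le C(Z_{\hat u}+Z_{u_*}).\tag{A.7}$$

### Step 4: the risk

If $t>h$, all windows lie in $G$. Then (A.5) and (A.2) bound the risk at $x$ by $C/N$.

Let $t\le h$. If $G(\hat u)=G$, then (A.5) and (A.7) give $|\widehat f(x)-f(x)|\le C\sup_uZ_u/N$. This event contributes at most $Cn^\eta/N$ to the risk, and at most $C/N$ if $\alpha=1$ or $\lambda=0$.

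On the remaining event $\mathcal M=\mathcal E\cap\{G(\hat u)\ne G\}$, the error is bounded by a constant. Put

$$M(u)=n\int K_u(v)I(x+v\in G)\,dv.$$

On $\mathcal M$, inequality (A.7) implies

$$M(\hat u)\le\sum_{x_i\in G}K_{\hat u}(v_i)+Z_{\hat u}\le C(Z_{\hat u}+Z_{u_*}).\tag{A.8}$$

*The case $\lambda=\sqrt N$.* If $c_1t<\rho_0$, then $nt^{1/\kappa}\le C$ and (3.1) is immediate. Otherwise, let $k$ be the largest $j\le J$ with $\rho_j\le c_1t$. For each $u$, let $j(u)$ be the largest $j\in[k,J]$ such that $j=k$ or $|u-e|\ge C_1\phi_j$. Lemma A.1 gives

$$M(u)\ge c\sqrt N\,2^{j(u)/3}.$$

If $j(u)=j<J$, then $|u-e|<C_1\phi_{j+1}$. We split $\mathcal M$ according to the value of $j(\hat u)$ and use (A.8), (A.3) and (A.4). For every $p'>3$, Markov's inequality gives

$$\Pr(\mathcal M)\le C\sum_{j=k}^{J-1}2^{j-jp'/3}+Cn2^{-Jp'/3}.$$

We have $2^J\ge cnh^{\alpha+d-1}\ge cn^{1/(2\beta+d)}$, so the last term is $O(1/n)$ for large $p'$. The sum is empty if $k=J$. If $k<J$, it is at most $C2^{-k(p'/3-1)}$, and $2^k\ge c(1+nt^{1/\kappa})$. This proves (3.1).

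By (C1), $\int_\Omega\psi(t(x))dx\le L\int_0^\infty\psi(s)ds$ for every nonnegative nonincreasing $\psi$. Integrating (3.1) with $p=2$ and $n^\eta=1/h$ proves Theorem 3.1(ii).

*The case $\lambda=0$.* Lemma A.1(a) gives $M(u)\ge c\nu(c_1t)$ for all $u$. Define $\rho_*$ by $\nu(\rho_*)=\sqrt N$. Since $\nu(\rho)/\rho$ is nondecreasing, (A.8) and (A.2) give

$$\Pr(\mathcal M)\le C\min\{1,(\rho_*/t)^2\}.$$

The integral of this bound over $\Omega$ is at most $C\rho_*$, and

$$\rho_*\le C\max\{(\sqrt N/n)^\kappa,\ h/\sqrt N\}.$$

For $N=n^{2\kappa/(2+\kappa)}$, the first term equals $1/N$. The second is at most $1/N$, by (3.4). This proves Theorem 3.3. ∎

## B Proofs of Theorems 3.1(iii) and 3.2

### Step 1: a family of edges

Fix a unit vector $e$. Use orthonormal coordinates $(w,z)$ centered at the midpoint of the cube, with $z$ along $e$.

For $d\ge2$, let $\psi$ be a smooth nonzero function on $\mathbb R^{d-1}$, supported in the unit ball, with $0\le\psi\le1$ and with sufficiently small first and second derivatives. For small $\ell$, choose at least $c\ell^{-(d-1)}$ points $w_k$ in $\{|w|\le1/8\}$ that are $3\ell$ apart. For a binary vector $\omega$, put

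$$\gamma_\omega(w)=\ell^\alpha\sum_k\omega_k\psi\{(w-w_k)/\ell\},\qquad f_\omega=a\,I(z\le\gamma_\omega(w)).$$

The gradient of $\gamma_\omega$ is bounded by a small multiple of $\ell^{\alpha-1}$, and its Lipschitz constant is a small multiple of $\ell^{\alpha-2}$. So $\gamma_\omega(w')$ differs from its tangent plane at $w$ by at most $A|w'-w|^\alpha$. Thus (C4) holds on the edge with the normal directions, and elsewhere by translation along $e$. The other conditions are clear, so $f_\omega\in\mathcal F$. For $d=1$, take $f_\omega=aI(z\le\omega\ell)$ with $\omega\in\{0,1\}$.

Changing $\omega_k$ from $0$ to $1$ raises the function from $0$ to $a$ on a set $\Delta_k\subset\Omega$. These sets are disjoint. They have a common volume $|\Delta|$ proportional to $\ell^{\alpha+d-1}$, and their total volume is at least $c|\Delta|^\kappa$.

Let $f^0\le f^1$ be two members that differ only on $\Delta_k$, and let $\Pr_0$ and $\Pr_1$ be the corresponding laws. Suppose that, for every such pair and every $x\in\Delta_k$,

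$$\Pr\nolimits_0\{\widehat f(x)>a/2\}+\Pr\nolimits_1\{\widehat f(x)\le a/2\}\ge c.\tag{B.1}$$

Averaging over $\omega$, as in Assouad's method, then gives

$$\sup_{f\in\mathcal F}MISE(\widehat f,f)\ge c|\Delta|^\kappa.\tag{B.2}$$

If $|\Delta|=1/n$, then $\Delta_k$ contains no design point with probability at least $1/4$, and on that event the two samples coincide. So (B.1) holds for every estimator, which gives the lower bound $cn^{-\kappa}$. The class $\mathcal F$ also contains a Hölder ball of smoothness $\beta$, over which the minimax MISE is at least $cn^{-2\beta/(2\beta+d)}$ (Stone 1982). This proves Theorem 3.1(iii).

### Step 2: the variance term

A procedure (2.3) uses only the observations within distance $h$ of $x$. For the constant functions $0$ and $\min(L,N^{-1/2})$, the laws of these observations have bounded Kullback–Leibler divergence. The two-point inequality, integrated over $x$, gives

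$$\sup_{f\in\mathcal F}MISE(\widehat f,f)\ge c\min(1,1/N).\tag{B.3}$$

### Step 3: near-minimizers of the RSS

Assume the conditions of Theorem 3.2(i). Take $e$ from (K3), and put

$$\theta=N^{-1/2},\qquad |\Delta|=\frac{\delta\sqrt N}{n\Lambda},$$

where $\delta\in(0,1]$ is a constant to be chosen. Since $\Lambda\ge c$ and $d\kappa\ge1$, we have $\ell^\alpha\le C(h^d/\sqrt N)^\kappa=o(h)$. Also $n|\Delta|\to\infty$.

Fix $f^0$, $f^1$ and $x\in\Delta_k$, and let $y_i=f^1(x_i)+\epsilon_i$. All $o_P$ terms below are uniform in $u$ and in these choices. We regard polynomials as functions of the design point. Let $\mu_u$ be the probability measure with density proportional to $K_u(\cdot-x)$, and let $\langle\cdot\rangle_u$ denote the $K_u$-weighted sample mean.

By (F1), weighted sample means differ from their population values by $O_P(\Lambda/\sqrt N)=o_P(1)$. The same is true for $H_u$. By (F2), (K1) and the Cauchy–Schwarz inequality, there is $b>0$ with $\mu_u\{|P|\le b\|P\|\}\le1/4$ for all nonzero $P$. Therefore

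$$\int_SP^2d\mu_u\ge c\|P\|^2\quad\text{whenever }\mu_u(S)\ge1/2.\tag{B.4}$$

The same holds for $H_u$. So, with probability tending to one, the normal equations of (2.1) are uniformly well conditioned and $\sup_u\|\widehat P_u\|\le C$. It follows that

$$RSS_u=\sigma^2+\int(f^1-\widehat P_u)^2d\mu_u+o_P(1).$$

For the index in (K3), both kernels put all but $o(1)$ of their mass on $\{z>\ell^\alpha\}$, where $f^1=0$. Hence $\min_uRSS_u=\sigma^2+o_P(1)$.

Now let $u$ be any random index whose RSS is within $o_P(1)$ of the minimum. Then $\int(f^1-\widehat P_u)^2d\mu_u=o_P(1)$. One of the two level sets of $f^1$ has mass at least $1/2$. By (B.4), $\widehat P_u$ is uniformly within $o_P(1)$ of that level, and so the other level set has mass $o_P(1)$. Let $D$ be the part of $\{f^1=a\}$ within distance $h$ of $x$. We have shown that

$$\widehat P_u(0)=a\mu_u(D)+o_P(1),\qquad \min\{\mu_u(D),1-\mu_u(D)\}=o_P(1).\tag{B.5}$$

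### Step 4: an undetectable change of variance

The idea is to remove $\Delta_k$ from the upper region, and to compensate by making that region slightly less noisy. Define

$$y_i'=f^0(x_i)+\epsilon_i\{1-\theta I(x_i\in D)\}.$$

For one observation in $D$, the likelihood ratio of $y'_i$ with respect to $\Pr_0$ has second moment $1+O(\theta^2)$. For the whole sample, the second moment is at most $(1+C\theta^2h^d)^n\le C$. Writing $\Pr'$ for the law of the new sample, we obtain for every event $\mathcal A$

$$\Pr\nolimits_0(\mathcal A)\ge c\,\{\Pr{}'(\mathcal A)\}^2.\tag{B.6}$$

Primes will mark quantities computed from the $y'_i$. Put

$$\xi_i=y_i'-y_i=-aI(x_i\in\Delta_k)-\theta\epsilon_iI(x_i\in D).$$

Let $Q_u=\widehat P'_u-\widehat P_u$, and let $R_i=y_i-\widehat P_u(v_i)$. Then

$$RSS'_u-RSS_u=2\langle R\xi\rangle_u-2\langle RQ_u\rangle_u+\langle(\xi-Q_u)^2\rangle_u.$$

In the following bounds, the constants do not depend on $\delta$. Since $n|\Delta|\to\infty$,

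$$\langle(1+|\epsilon|)I_{\Delta_k}\rangle_u\le C\frac{\Lambda n|\Delta|}N\{1+o_P(1)\}=\theta\{C\delta+o_P(1)\}.$$

The polynomial $Q_u$ is the fit (2.1) to the $\xi_i$, so $\|Q_u\|\le\theta\{C\delta+o_P(1)\}$. Also,

$$\langle R^2\rangle_u\le C+o_P(1),\qquad \langle R\epsilon I_D\rangle_u=\sigma^2\mu_u(D)+o_P(1).$$

Combining these bounds gives a constant $C_2$ such that

$$\sup_u\big|RSS'_u-RSS_u+2\sigma^2\theta\mu_u(D)\big|\le\theta\{C_2\delta+o_P(1)\}.\tag{B.7}$$

Let $\hat u$ and $\hat u'$ be the two selected indices. By their definitions,

$$RSS'_{\hat u'}-RSS_{\hat u'}\le RSS'_{\hat u}-RSS_{\hat u}.$$

Take $\delta\le\sigma^2/(2C_2)$. Then (B.7) gives

$$\mu_{\hat u'}(D)\ge\mu_{\hat u}(D)-1/2-o_P(1).$$

By (B.7), both indices satisfy (B.5). Thus, outside an event of probability $o(1)$, $\widehat f(x)>a/2$ implies $\widehat f{}'(x)>a/2$.

Consequently, either $\Pr_1\{\widehat f(x)\le a/2\}\ge1/2$, or $\Pr'\{\widehat f(x)>a/2\}\ge1/4$. In the second case, (B.6) gives $\Pr_0\{\widehat f(x)>a/2\}\ge c$. So (B.1) holds, and (B.2) and (B.3) prove (3.2).

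To obtain (3.3), use (B.3) for those $n$ with $N\le n^{2\kappa/(2+\kappa)}$, and (3.2) for the others. ∎

## C Proof of Theorem 4.1

Write $K_i=K((x_i-x)/h)$, and let sums run over one side of $x$. The totals $\sum K_i$ on the two sides differ by $O(1)$. Let $\widehat P$ be the fitted line, and let $\bar P$ be the line fitted to the noiseless values $f(x_i)$. By orthogonality,

$$RSS=\sum K_i\epsilon_i^2+2\sum K_i\epsilon_i(f-\bar P)+\sum K_i(f-\bar P)^2-\sum K_i(\widehat P-\bar P)^2.\tag{C.1}$$

Let $\zeta$ be $N^{-1/2}$ plus the largest value of $N^{-1}|\sum K_ig_i|$ over both sides and over

$$g_i=\epsilon_i^2-\sigma^2,\quad\epsilon_i,\quad\epsilon_i(x_i-x)/h,\quad\epsilon_if(x_i).$$

Then $E\zeta^p\le CN^{-p/2}$, $\|\widehat P-\bar P\|\le C\zeta$ and $h^2\le C\zeta$. The last term of (C.1) is $O_P(1)$. On a side without a jump, $|f-\bar P|\le Ch^2$, so

$$RSS=\sum K_i\epsilon_i^2+O_P(1).\tag{C.2}$$

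*Part (i).* For large $n$, neither side has a jump. By Taylor expansion, both noiseless fits equal $f(x)+B_Kf''(x)h^2+o(h^2)$ at $x$.

On each side, consider $\sqrt N$ times the value of $\widehat P-\bar P$ at $x$, together with $N^{-1/2}\sum K_i(\epsilon_i^2-\sigma^2)$. By Lyapunov's theorem, these converge to independent centered normal pairs $(X_l,S_l)$ and $(X_r,S_r)$. Each pair has variances $\sigma^2V_K$ and $\tau^2R_K$, and covariance $\mu_3Q_K$. By (C.2),

$$\sqrt N\{\widehat f(x)-f(x)-B_Kf''(x)h^2\}\ \Rightarrow\ X=X_lI(S_l<S_r)+X_rI(S_r<S_l).$$

Moments also converge, because the left side is bounded by $C\sqrt N\zeta$. Symmetry under a change of all signs gives $EX^2=\sigma^2V_K$. Regression on $S_l-S_r$ gives $EX=-\mu_3Q_K/(\tau\sqrt{\pi R_K})$. This proves (i).

*Part (ii).* One side has no jump. On the other side, $z\sqrt N+O(1)$ observations lie between $x$ and $s_j$, with weights $K(0)+o(1)$. Let $T$ be the tangent line at $s_j$ to the far piece of $f$. Then $|f-T|=|a_j|+o(1)$ at those observations, and $|f-T|=O(h^2)$ at the rest. Hence $\|\bar P-T\|=O(N^{-1/2})$, and

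$$\sum K_i(f-\bar P)^2=\{K(0)a_j^2z+o(1)\}\sqrt N.$$

The cross term in (C.1) has variance $O(\sqrt N)$. So the RSS of this side minus that of the other side, divided by $\sqrt N$, is asymptotically normal with mean $K(0)a_j^2z$ and variance $2\tau^2R_K$. The absolute errors of the two fits tend to $|a_j|$ and $0$ in mean square. This proves (ii).

*Part (iii).* Let $x$ be at distance $z\sqrt N/n\le h/2$ from $s_j$. On the side facing the jump, let $\varpi$ be the fraction of the weight that lies beyond it. The error of that fit is at most $C(\varpi+\zeta)$. Since $K$ is bounded below on $[-1/4,1/4]$,

$$1-\varpi\ge c(z\sqrt N-2)/N.$$

For a nonzero linear $P$ and small $b$, the part of the window where $|P|\le b\|P\|$ is an interval of length $O(bh)$. It carries less than a quarter of the weight. The two-case argument for (A.6) therefore gives

$$\sum K_i(f-\bar P)^2\ge cN\min(\varpi,1-\varpi).$$

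By (C.1), this side can be selected or tied only if $\min(\varpi,1-\varpi)\le C(\zeta+\zeta^2)$. If $\varpi\le1/2$, its error is then at most $C(\zeta+\zeta^2)$. If $\varpi>1/2$, the event has probability at most $C(1+z)^{-2}$. Since $z\le\sqrt N/2$,

$$E\{\widehat f(x)-f(x)\}^2\le C/N+C(1+z)^{-2}\le C(1+z)^{-2}.$$

By dominated convergence and part (ii), the two sides of $s_j$ contribute

$$(1+o(1))\,2\sqrt{\frac hn}\int_0^\infty a_j^2\,\Phi\Big(-\frac{K(0)a_j^2z}{\tau\sqrt{2R_K}}\Big)dz=(1+o(1))\frac{2\tau}{K(0)}\sqrt{\frac{R_Kh}{\pi n}}.$$

At points farther than $h/2$ from all jumps, the risk is at most $C/N$ uniformly. By part (i) and dominated convergence, these points contribute $(\sigma^2V_K+o(1))/N+O(h^2/\sqrt N)$. The last term is $O(h\sqrt{h/n})=o(\sqrt{h/n})$. This proves (4.1). ∎
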